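# Optimal Rates for Evaluating Models Under Worst-case Subpopulations

Claude

*Autonomous unpublished manuscript*

**Abstract.** A model with small average loss may still fail on a sizable minority. Estimating its loss on the worst subpopulation of a given size requires a first-stage estimate of the conditional risk $\mu(Z)$. We determine how the first-stage error affects the evaluation. Suppose the distribution function of the scalar $\mu(Z)$ has smoothness $\beta\ge1$ and positive slope at the relevant quantile, and the first stage has root mean squared error $\varepsilon$. We prove that the minimax evaluation error has order $n^{-1/2}+\varepsilon^{2(\beta+1)/(\beta+2)}$, and we find the optimal exponent for every $L^p$ norm. A rank-weighted average of the observed losses attains these dimension-free rates. It satisfies a central limit theorem when $\varepsilon=o_P(n^{-1/4-1/(4\beta+4)})$, whereas earlier results need $o_P(n^{-3/8})$ in $L^2$ or $o_P(n^{-1/4})$ in the supremum norm.

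## 1 Introduction

Before a prediction model is deployed, one would like to know whether it serves some large group of users badly. Such groups are hard to list in advance, because they may be defined by combinations of many attributes. Li, Mittal, Namkoong and Xia [12] therefore propose to examine all sufficiently large groups at once.

Let $L=\ell(\theta(X);Y)$ be the loss of a fixed model, $Z$ a vector of attributes, and $\mu(Z)=\mathbb E[L\mid Z]$ the conditional risk. For $\alpha\in(0,1)$, let $\mathcal Q_\alpha$ contain the distributions $Q$ such that $P_Z=aQ+(1-a)Q'$ for some $a\ge\alpha$ and some distribution $Q'$. The *worst-case subpopulation performance* is
$$W_\alpha=\sup_{Q\in\mathcal Q_\alpha}\mathbb E_{Z\sim Q}[\mu(Z)].\tag{1}$$
We estimate it from $n$ i.i.d. pairs $(L_i,Z_i)$, using a learned approximation $\hat\mu$ of $\mu$.

Li et al. prove a central limit theorem for a debiased estimator when $\|\hat\mu-\mu\|_\infty=o_P(n^{-1/3})$. Their finite-sample bounds are linear in $\varepsilon=\|\hat\mu-\mu\|_2$, and they leave open whether a finite-sample analysis can show any gain from debiasing. The choice of norm matters, since the guarantees available for flexible learners usually concern squared error.

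We show that the optimal dependence on $\varepsilon$ is governed by the smoothness $\beta$ of a *one-dimensional* object, the law of $\mu(Z)$. The minimax error is
$$n^{-1/2}+\varepsilon^{2-2/(\beta+2)}.\tag{2}$$
Section 3 constructs the estimator. Section 4.1 proves a central limit theorem under weaker hypotheses than those of [12]. Sections 4.2 and 4.3 give finite-sample bounds that answer the question above, and Section 4.4 gives matching lower bounds. The table compares sufficient conditions for $\sqrt n$-inference.

| Result | Regularity at the threshold | First-stage error |
|---|---|---|
| [12, Theorem 1] | positive density, also for the fitted scores | $o_P(n^{-1/3})$ in $L^\infty$ |
| [9, Theorem 4.2] | continuous density | $o_P(n^{-1/4})$ in $L^\infty$ |
| [17, Theorem 3.3], fixed threshold | bounded density | $o_P(n^{-3/8})$ in $L^2$ |
| Theorem 1 below | positive density, distribution function with $\beta$ derivatives | $o_P(n^{-1/4-1/(4\beta+4)})$ in $L^2$ |

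**Related work.** Jeong and Namkoong [8] and Kallus [9] study (1) for conditional treatment effects. Replacing the quantile by a fixed threshold gives the value of an optimal treatment rule, studied by Luedtke and van der Laan [13] and by Whitehouse, Chen, Austern and Syrgkanis [17]. The latter use softmax smoothing and are closest to us in spirit. Both papers allow an atom at the threshold, which we do not.

This literature controls the bias through a margin condition. For a bounded density, the comparison inequalities of Audibert and Tsybakov [1] give bias $\|\hat\mu-\mu\|_p^{2p/(p+1)}$. Our exponent equals theirs when $\beta=1$ or $p\in\{1,\infty\}$, and there our main contribution is the lower bound. In every other case our exponent is strictly larger and, to our knowledge, new.

Several ingredients have precedents. Levy and van der Laan [11] estimate a kernel-smoothed distribution function of a conditional mean. Yadlowsky et al. [18] analyze rank-weighted averages whose target is defined by a fixed score, whereas ours is defined by the unknown $\mu$. The benefit of a bounded density for ranking problems appears in [4]. Higher-order kernels and mixture lower bounds are classical [16], and our bandwidth rule is that of [5, 10]. Our lower bounds use the structure-agnostic framework of Balakrishnan, Kennedy and Wasserman [2]. See [6, 7] for recent refinements in the partial linear model, including lower bounds for known function classes.

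## 2 Methodology

**Quantile reformulation.** Let $F$ be the distribution function of $\mu(Z)$. Define the nonincreasing function $q(u)=\inf\{t:F(t)\ge1-u\}$, and put $\eta=q(\alpha)$.

**Lemma 1** ([15, Theorem 6.2]; [12, Lemma 1]). *If $\mathbb E|\mu(Z)|<\infty$, then*
$$W_\alpha=\frac1\alpha\int_0^\alpha q(u)\,du=\eta+\frac1\alpha\mathbb E(\mu(Z)-\eta)_+.$$

Thus $a\mapsto aW_a$ is one degree smoother than $q$, and its value at $\alpha$ can be recovered accurately from nearby subpopulation sizes. We ask for smoothness only at the point $\alpha$.

**Assumption 1.** There are $\beta\ge1$, $H\ge1$, $0<h_0<\min(\alpha,1-\alpha)$ and a polynomial $\pi(x)=\eta+\sum_{j=1}^{\lfloor\beta\rfloor}c_jx^j$, with $|c_j|\le H$ and $c_1\le-1/H$, such that
$$|q(\alpha+x)-\pi(x)|\le H|x|^\beta\quad\text{and}\quad|q(\alpha+x)-\eta|\ge|x|/H\qquad\text{for }|x|\le h_0.$$

Write
$$\omega(h)=\sup_{|x|\le h}|q(\alpha+x)-\pi(x)|,\qquad \bar h=\frac{h_0}{2(\beta+1)^2H^2}.$$
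Suppose $\beta$ is an integer and $F$ is $\beta$ times differentiable at $\eta$ with $F'(\eta)>0$. Inverting $F$ and applying Taylor's theorem then gives Assumption 1 with $\omega(h)=o(h^\beta)$.

The assumption does not require the map $z\mapsto\mu(z)$ to be smooth. For example, it holds for every $\beta$ if $\mu(Z)$ is a nondegenerate Gaussian coordinate of $Z$ plus an arbitrary function of other, independent coordinates.

**Rate exponents.** For $p\in[1,\infty]$, define
$$\gamma=\begin{cases}1+\beta/p,&p\le2,\\(\beta+1)/2+1/p,&p\ge2,\end{cases}\qquad\kappa=\kappa(\beta,p)=\frac{\beta+1}{\gamma}.\tag{3}$$
Note that $\gamma\ge1+1/p$, $\kappa(1,p)=2p/(p+1)$ and $\kappa(\beta,2)=2-2/(\beta+2)$.

## 3 Estimation

Split the data into a fixed number $K\ge2$ of folds $I_k$, each of size $N=n/K$. Fit $\hat\mu_k$ by any method, without using $I_k$.

**Debiasing as sorting.** Sort fold $k$ by decreasing $\hat\mu_k(Z_i)$, breaking ties at random. Let $r_i$ be the rank of observation $i$, and let $L_{[1]},\dots,L_{[N]}$ be the losses in this order. Put
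$$\hat G_k(a)=\int_0^aL_{[\lceil Nu\rceil]}\,du.$$
Suppose $\alpha N$ is an integer, there are no ties, and the threshold is computed within the fold. Then the fitted values cancel in the debiased estimator of [12], which becomes $\hat G_k(\alpha)/\alpha$. We call this the *unsmoothed* estimator.

**Averaging over subpopulation sizes.** Ranking errors can concentrate near the cutoff $\alpha$, but they cannot concentrate near every cutoff at once. Averaging over a window of width $h$ will reduce their effect to $\varepsilon^2/h$. With suitable signed weights, the averaging itself costs only $h^{\beta+1}$.

Fix a bounded kernel $\phi$ supported on $[-1,1]$ with
$$\int\phi=1,\qquad\int x^j\phi(x)\,dx=0\quad\text{for }1\le j\le\lfloor\beta\rfloor+1.\tag{4}$$
Such kernels exist for every $\beta$ [16, Section 1.2.2]. For $\beta<3$ one may take $\phi(x)=\frac38(3-5x^2)$. For $0<h<\min(\alpha,1-\alpha)$, let
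$$J_h(u)=\int\phi(x)\mathbf 1\{u\le\alpha+hx\}\,dx,\qquad w_i=\int_0^1J_h\Big(\frac{r_i-s}N\Big)ds.$$
Our estimator on fold $k$ is
$$\hat W_k(h)=\frac1\alpha\int\phi(x)\hat G_k(\alpha+hx)\,dx=\frac1{\alpha N}\sum_{i\in I_k}w_iL_i.\tag{5}$$

**Cross-fitting procedure.** We combine the folds as in [3].

> **Algorithm 1.**
> 1. For each $k$, fit $\hat\mu_k$ outside $I_k$ and compute (5). Let $\hat\eta_k$ be the $\lceil\alpha N\rceil$-th largest score in $I_k$.
> 2. Return $\hat W=K^{-1}\sum_k\hat W_k(h)$ and
> $$\hat\sigma^2=\frac1n\sum_k\sum_{i\in I_k}\Big(\hat\eta_k+\frac{w_i}\alpha(L_i-\hat\eta_k)-\hat W\Big)^2.$$

**Comparison with Li et al.** Let $\mu(Z)$ be uniform on $[1/4,3/4]$, so that Assumption 1 holds for every $\beta$. If $\hat\mu=\mu+\varepsilon$, the plug-in estimator has population bias $\varepsilon$.

Now let $\hat\mu=2\eta-\mu$ where $|\mu-\eta|\le t$, and $\hat\mu=\mu$ elsewhere. For small $t$, we have $\varepsilon^2=16t^3/3$. The debiased estimator with the exact threshold has population value
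$$\alpha^{-1}\mathbb E[L\mathbf 1\{\hat\mu(Z)\ge\eta\}]=W_\alpha-2t^2/\alpha.$$
Its bias has order $\varepsilon^{4/3}$, so reaching (2) requires a different estimator. For $t=n^{-1/5}$ this bias has order $n^{-2/5}$, while Algorithm 1 is $\sqrt n$-consistent by Theorem 1 with $\beta=5$.

## 4 Convergence guarantees

For the fold under consideration, write $\varepsilon_p=\|\hat\mu_k-\mu\|_{L^p(P_Z)}$ and
$$R_p(h)=h^{\beta+1}\Big(\frac{\varepsilon_p}{h^\gamma}\Big)^{p\wedge2}=\begin{cases}\varepsilon_p^p\,h^{1-p},&p\le2,\\\varepsilon_p^2\,h^{-2/p},&p\ge2.\end{cases}\tag{6}$$
Constants $C$ depend only on $\alpha,\beta,H,h_0,\phi$ and the bound $B$ below. They do not depend on $p$, on the learner, or on the dimension of $Z$.

### 4.1 Asymptotics

**Assumption 2.** $\mathbb EL^2\le B^2$, and $\operatorname{Var}(L\mid Z)\le B^2$ almost surely.

The influence function of [12] can be written as
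$$\psi(L,Z)=\eta+\alpha^{-1}(L-\eta)\mathbf 1\{\mu(Z)\ge\eta\}-W_\alpha.$$
Let $\sigma^2=\operatorname{Var}\psi$. We prove the following in Appendix A.

**Theorem 1.** *Let Assumptions 1 and 2 hold, and let $p\in[1,\infty]$.*

*(a) If $N^{-1/2}\le h\le\bar h$, then on the event $\varepsilon_p\le h^{1+1/p}$,*
$$\mathbb E\bigg[\Big|\hat W_k(h)-W_\alpha-\frac1N\sum_{i\in I_k}\psi(L_i,Z_i)\Big|\;\bigg|\;\hat\mu_k\bigg]\le C\Big(h\,\omega(h)+R_p(h)+\sqrt{h/N}\Big).$$

*(b) Suppose $\omega(h)=o(h^\beta)$ and $\varepsilon_p=o_P(n^{-1/(2\kappa)})$ in every fold. With $h=n^{-1/(2\beta+2)}$,*
$$\sqrt n(\hat W-W_\alpha)\xrightarrow{d}\mathcal N(0,\sigma^2)\qquad\text{and}\qquad\hat\sigma^2\xrightarrow{P}\sigma^2>0.$$

*(c) If $1<p<\infty$, part (b) holds with $O_P$ in place of $o_P$, provided $h$ is multiplied by a factor $\lambda_n$ that diverges slowly enough (depending on $\omega$).*

The hypotheses of [12, Theorem 1] imply those of part (b) with $(\beta,p)=(1,\infty)$, and the limit law is the same. We assume nothing about the law of $\hat\mu_k(Z)$, so piecewise constant learners are allowed. If $F$ is infinitely differentiable at $\eta$ with $F'(\eta)>0$, then any $L^2$ rate $n^{-a}$ with $a>1/4$ suffices, on taking $\beta$ large.

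### 4.2 Finite-sample concentration

Now let $L\in[0,B]$. We first quantify the gain from debiasing alone, using the comparison argument of [1]. Proofs for this subsection and the next are in Appendix B.

**Proposition 1.** *With probability at least $1-\delta$,*
$$\big|\hat G_k(\alpha)/\alpha-W_\alpha\big|\le C\Big(\sqrt{\log(2/\delta)/N}+\varepsilon_1\Big).$$
*Under Assumption 1, $\varepsilon_1$ may be replaced by $\inf_p\varepsilon_p^{\kappa(1,p)}$.*

The averaged estimator does better, and its bandwidth can be chosen without knowing $p$ or $\varepsilon_p$. Let $C_0=135(\beta+1)H^3\|\phi\|_\infty/\alpha$. For integers $0\le j\le\log_2N$, define the intervals
$$\mathcal I_j=\big[\hat W_k(2^{-j}\bar h)\pm2C_0(2^{-j}\bar h)^{\beta+1}\big].$$
Let $\tilde W_k$ be the midpoint of the last nonempty set in the sequence $[0,B]$, $[0,B]\cap\mathcal I_0$, $[0,B]\cap\mathcal I_0\cap\mathcal I_1,\dots$

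**Theorem 2.** *Let Assumption 1 hold and $L\in[0,B]$. With probability at least $1-\delta$,*
$$|\tilde W_k-W_\alpha|\le C\bigg(\sqrt{\frac{\log(2/\delta)}N}+\inf_{p\in[1,\infty]}\varepsilon_p^{\kappa(\beta,p)}\bigg).$$

### 4.3 Data-dependent dimension-free concentration

Let $\Delta_k(f)=N^{-1}\sum_{i\in I_k}(L_i-f(Z_i))^2$ be the held-out squared error, and put $\rho=(\beta+1)/(\beta+2)\ge2/3$.

**Corollary 1.** *In the setting of Theorem 2, let $\hat\mu_k$ belong to a class $\mathcal H$ of $[0,B]$-valued functions.*

*(a) For any fixed $\bar\mu\in\mathcal H$, with probability at least $1-3\delta$,*
$$|\tilde W_k-W_\alpha|\le C\bigg([\Delta_k(\hat\mu_k)-\Delta_k(\bar\mu)]_+^{\rho}+\|\bar\mu-\mu\|_2^{2\rho}+\sqrt{\frac{\log(2/\delta)}N}\bigg).$$

*(b) If $\mathcal H$ is finite, $\mu\in\mathcal H$, and $\hat\mu_k$ is the least squares fit, then with probability at least $1-2\delta$,*
$$|\tilde W_k-W_\alpha|\le C\bigg(\Big(\frac{\log|\mathcal H|}N\Big)^{\rho}+\sqrt{\frac{\log(2/\delta)}N}\bigg).$$

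Theorems 2 and 3 of [12], which do not use Assumption 1, have exponent $1/2$ in place of $\rho$. Their dimension-free bound also has a sampling term of order $N^{-1/4}$. Even without Assumption 1, Proposition 1 and inequality (12) below reduce that term to $N^{-1/2}$ for the unsmoothed estimator.

### 4.4 Lower bounds

Let $Z=(Z^0,Z^1,\dots)$ take values in $[0,1]^{\mathbb N}$. Let $\mathcal P_\beta$ be the set of laws with $L\in\{0,1\}$ that satisfy Assumption 1 with $H=4$ and $h_0=\min(\alpha,1-\alpha)/2$. Call an error $r$ *unavoidable* over a set of laws if every estimator based on $n$ observations misses $W_\alpha$ by at least $r$, with probability at least $1/4$, under some law in the set. We prove the following in Appendix C.

**Theorem 3.** *There is $c>0$, depending only on $\alpha$ and $\beta$, such that the following hold for all $n\ge1$, $p\in[1,\infty]$ and $\varepsilon\in(0,1]$.*

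*(a) For $\hat\mu(z)=z^0$, the error $c(n^{-1/2}+\varepsilon^{\kappa(\beta,p)})$ is unavoidable over $\{P\in\mathcal P_\beta:\|\hat\mu-\mu\|_p\le\varepsilon\}$.*

*(b) For each integer $3\le m\le e^n$, there is a class $\mathcal H$ of $m$ functions such that $c(n^{-1/2}+(n^{-1}\log m)^\rho)$ is unavoidable over $\{P\in\mathcal P_\beta:\mu\in\mathcal H\}$.*

*(c) For some fixed function $\hat\mu$, the error $c\,\varepsilon^{\kappa(1,p)}$ is unavoidable over*
$$\{P\in\mathcal P_1:\mu=\hat\mu\}\cup\{P\in\mathcal P_\beta:\|\hat\mu-\mu\|_p\le\varepsilon\}.$$

When $\hat\mu$ is given, Theorem 2 applies with the whole sample as one fold. Part (a) therefore identifies the minimax rate, up to constants, for every $(\beta,p)$. It also shows that uniform $\sqrt n$-consistency is impossible when $\varepsilon\gg n^{-1/(2\kappa)}$.

Part (b) shows that Corollary 1(b) is sharp even among estimators that know the model class. Part (c) shows that some smoothness information must be supplied. An estimator that is uniformly accurate on $\mathcal P_1$ whenever the first stage is exact cannot also achieve the faster rate on $\mathcal P_\beta$.

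## 5 Discussion

A first stage with $L^2$ error $\varepsilon$ contributes worst-case error $\varepsilon$ to the plug-in estimator, $\varepsilon^{4/3}$ to the debiased estimator, and $\varepsilon^{2-2/(\beta+2)}$ to an optimal estimator. Once the first stage is fitted, attaining the last rate requires only sorting and weighted sums.

The improved rates exclude an atom of $\mu(Z)$ at the quantile and require the user to supply $\beta$. Theorem 2 also uses $H$ and $h_0$. We have not optimized constants or studied the estimator numerically. The lower bounds are worst-case over first stages and model classes, so particular structured classes may admit faster rates.

## Appendix A. Proof of Theorem 1

Fix a fold, condition on $\hat\mu=\hat\mu_k$, and write $P_N$ for the average over the fold. The function $J=J_h$ equals $1$ on $[0,\alpha-h]$ and $0$ on $[\alpha+h,1]$. It is bounded by $\|\phi\|_1$ and is Lipschitz, with $J'(t)=-h^{-1}\phi((t-\alpha)/h)$ almost everywhere. By (4), $P_Nw=\int_0^1J=\alpha$.

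### A.1 Population ranks

Give each observation an independent uniform tie-breaker $\xi$. With $Z'$ an independent copy of $Z$, define
$$V=\mathbb P(\hat\mu(Z')>\hat\mu(Z)\mid Z)+\xi\,\mathbb P(\hat\mu(Z')=\hat\mu(Z)\mid Z).$$
Define $U$ in the same way from $\mu$, and let $\hat q$ be the analogue of $q$ for $\hat\mu(Z)$. By the distributional transform [14], $U$ and $V$ are each uniform on $(0,1)$, and almost surely $\mu(Z)=q(U)$ and $\hat\mu(Z)=\hat q(V)$. The rank $r_i$ is the rank of $V_i$ in increasing order.

Put $D=|q(U)-q(V)|$. Among all couplings of two laws on the line, the quantile coupling minimizes every $L^p$ distance. Hence
$$\|\hat q(V)-q(V)\|_p\le\varepsilon_p,\qquad\|D\|_p\le2\varepsilon_p.\tag{7}$$

Let $\mathcal E$ be the event that the closed interval with endpoints $U,V$ meets $[\alpha-h,\alpha+h]$. Set $H'=(\beta+1)H\ge2$ and $M=5HH'$. Assumption 1 gives $|q(\alpha+x)-\eta|\le H'|x|$ for $|x|\le h_0$. Since $q$ is monotone, for $h\le h_0$ we have
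$$|q(U)-\eta|\le D+H'h\quad\text{on }\mathcal E.\tag{8}$$

**Lemma 2.** *If $0<h\le\bar h$ and $\varepsilon_p\le h^{1+1/p}$, then*
$$\mathbb P(\mathcal E)\le Mh,\qquad\mathbb E[D(D\wedge h)\mathbf 1_{\mathcal E}]\le4MhR_p(h).$$

*Proof.* On $\mathcal E\cap\{D\le2h\}$, (8) gives $|q(U)-\eta|\le2H'h<h_0/H$. Monotonicity and the lower bound in Assumption 1 then force $|U-\alpha|\le2HH'h$, which has probability at most $4HH'h$. By (7) and Markov's inequality, $\mathbb P(D>2h)\le h$; this probability is zero if $p=\infty$. The first claim follows.

For the second claim with $p\le2$, use $D(D\wedge h)\le D^ph^{2-p}$ and (7). For $p\ge2$, Hölder's inequality gives $\mathbb E[D^2\mathbf 1_{\mathcal E}]\le4\varepsilon_p^2(Mh)^{1-2/p}$. ∎

### A.2 The bias

Let $T(h)=\alpha^{-1}\mathbb E[LJ(V)]=\alpha^{-1}\mathbb E[q(U)J(V)]$.

**Lemma 3.** *Under the conditions of Lemma 2,*
$$\alpha|T(h)-W_\alpha|\le M\|\phi\|_\infty\big(24HR_p(h)+3h\,\omega(h)\big).$$
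*In particular, $|T(h)-W_\alpha|\le C_0h^{\beta+1}$ whenever $0<h\le\bar h$ and $\varepsilon_p\le h^\gamma$.*

*Proof.* First consider the true ranks. The polynomial $x\mapsto\int_0^{hx}\pi$ has no constant term and degree at most $\lfloor\beta\rfloor+1$. Lemma 1 and (4) therefore give
$$\big|\mathbb E[q(U)J(U)]-\alpha W_\alpha\big|=\bigg|\int\phi(x)\int_0^{hx}\big(q(\alpha+y)-\pi(y)\big)dy\,dx\bigg|\le2\|\phi\|_\infty h\,\omega(h).$$

Next let $\Phi(v)=\int_0^vq(t)J'(t)\,dt$, a bounded function. Since $U$ and $V$ have the same law, $\mathbb E[\Phi(V)-\Phi(U)]=0$. Subtracting this zero gives the exact identity
$$\mathbb E\big[q(U)(J(V)-J(U))\big]=\mathbb E\int_U^V\big(q(U)-q(t)\big)J'(t)\,dt.\tag{9}$$
Let $S$ be the length of the part of $[\alpha-h,\alpha+h]$ lying between $U$ and $V$. By monotonicity of $q$, (9) is at most $\|\phi\|_\infty h^{-1}\mathbb E[DS]$ in absolute value.

We have $S\le2h$, and $S=0$ off $\mathcal E$. On $[-\bar h,\bar h]$,
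$$\pi'\le-1/H+\beta^2H\bar h\le-1/(2H).$$
If $u<v$ are the endpoints of the part defining $S$, it follows that
$$\frac S{2H}\le\pi(u-\alpha)-\pi(v-\alpha)\le q(u)-q(v)+2\omega(h)\le D+2\omega(h).$$
Thus $S\le6H(D\wedge h)$ when $D\ge\omega(h)$, and $DS\le2h\,\omega(h)$ otherwise. Lemma 2 gives
$$\mathbb E[DS]\le24HMhR_p(h)+2Mh^2\omega(h).$$
Combining these bounds proves the first claim. The second follows from $\gamma\ge1+1/p$, (6) and $\omega(h)\le Hh^\beta$. ∎

### A.3 Proof of part (a)

We first compare empirical and population weights. Let
$$g(v)=\frac1{h\sqrt N}\Big(1+\frac{|v-\alpha|}h\Big)^{-4}.$$
We claim that
$$\mathbb E\big[|w_i-J(V_i)|\;\big|\;L_i,Z_i,\xi_i\big]\le Cg(V_i).\tag{10}$$
Conditionally on observation $i$, $r_i-1$ is $\mathrm{Binomial}(N-1,V_i)$. For each $s\in[0,1]$, the variable $\zeta=(r_i-s)/N-V_i$ therefore has conditional fourth moment at most $C/N^2$.

If $|V_i-\alpha|\le2h$, then (10) follows because $J$ is $(C/h)$-Lipschitz. Otherwise $J(V_i+\zeta)\ne J(V_i)$ requires $|\zeta|\ge|V_i-\alpha|/2$. This has probability at most $CN^{-2}|V_i-\alpha|^{-4}$, which is at most $Cg(V_i)$ because $h\sqrt N\ge1$. This proves (10).

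Direct integration gives $\|g(V)\|_s\le h^{1/s-1}N^{-1/2}$ for all $s\in[1,\infty]$. Let $\iota=\mathbf 1\{U\le\alpha\}$. By Assumption 1, $\iota=\mathbf 1\{\mu(Z)\ge\eta\}$ almost surely. Since $J(V)=\iota$ off $\mathcal E$,
$$\mathbb E|w_i-\iota_i|\le C\big(N^{-1/2}+\mathbb P(\mathcal E)\big)\le Ch.\tag{11}$$

Using $P_Nw=\alpha$, write
$$\alpha\big(\hat W_k(h)-W_\alpha-P_N\psi\big)=P_N[(w-\iota)(L-\eta)]=A_1+A_2+A_3,$$
where
$$A_1=P_N[(w-\iota)(L-\mu)],\quad A_2=P_N[(w-J(V))(\mu-\eta)],\quad A_3=P_N[(J(V)-\iota)(\mu-\eta)].$$

*Term $A_1$.* Given all $(Z_i,\xi_i)$, the weights are fixed and bounded. The residuals are independent and centered, with variances at most $B^2$. By (11), $\mathbb EA_1^2\le Ch/N$.

*Term $A_2$.* By (10), $\mathbb E|A_2|\le C\,\mathbb E[g(V)(D+|q(V)-\eta|)]$. Hölder's inequality and (7) give
$$\mathbb E[g(V)D]\le2\varepsilon_ph^{-1/p}N^{-1/2}\le2h/\sqrt N.$$
Splitting according to whether $|V-\alpha|\le h_0$,
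$$\mathbb E[g(V)|q(V)-\eta|]\le H'\int g(v)|v-\alpha|\,dv+\frac{(h/h_0)^4}{h\sqrt N}\,\mathbb E|\mu-\eta|\le\frac{Ch}{\sqrt N}.$$
Here we used $\mathbb E|\mu|\le B$ and the Chebyshev bound $|\eta|\le B/\sqrt{\min(\alpha,1-\alpha)}$.

*Term $A_3$.* Let $f=(J(V)-\iota)(\mu-\eta)$. Its mean is $\alpha(T(h)-W_\alpha)$, which Lemma 3 bounds. By (8), $|f|\le C(D+h)\mathbf 1_{\mathcal E}$. Lemma 2 then gives
$$\mathbb E[f^2\mathbf 1\{D\le1\}]\le Ch,\qquad\mathbb E[|f|\mathbf 1\{D>1\}]\le\frac Ch\,\mathbb E[D(D\wedge h)\mathbf 1_{\mathcal E}]\le CR_p(h).$$
Hence $\mathbb E|P_Nf-\mathbb Ef|\le C(\sqrt{h/N}+R_p(h))$. Adding the three terms proves (a). ∎

### A.4 Proof of parts (b) and (c)

In (b), $h^{\beta+1}=n^{-1/2}$ and $\varepsilon_p/h^\gamma\to0$ in probability. The conditions of (a) thus hold with probability tending to one, and by (6) its bound is $o_P(n^{-1/2})$.

In (c), again $\varepsilon_p/h^\gamma\to0$ in probability. By (6), $\sqrt nR_p(h)$ is $O_P(\lambda_n^{1-p})$ for $p\le2$ and $O_P(\lambda_n^{-2/p})$ for $p\ge2$, so it vanishes. If $\lambda_n$ diverges slowly enough, then $h\to0$ and
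$$\sqrt n\,h\,\omega(h)=\lambda_n^{\beta+1}\omega(h)/h^\beta\to0.$$

In both cases, apply the conditional Markov inequality and average over folds. This gives
$$\hat W-W_\alpha=\frac1n\sum_{i=1}^n\psi(L_i,Z_i)+o_P(n^{-1/2}),$$
and the limit law follows. We have $\sigma^2>0$ because $\mathbb E[\psi\mid Z]=\eta+\alpha^{-1}(\mu-\eta)_+-W_\alpha$ is not constant.

It remains to treat $\hat\sigma^2$. For small $t>0$ and $|v-\alpha|\le t$, monotonicity and (7) give
$$q(\alpha+2t)-\varepsilon_1/t\le\hat q(v)\le q(\alpha-2t)+\varepsilon_1/t.$$
Now $\varepsilon_1\to0$ in probability, $q$ is continuous at $\alpha$, and the $\lceil\alpha N\rceil$-th smallest $V_i$ tends to $\alpha$. Hence $\hat\eta_k\to\eta$ in probability.

By (11), boundedness of the weights and $\mathbb EL^2<\infty$, we also have $P_N[(w-\iota)^2(L-\eta)^2]\to0$ in probability. The terms squared in $\hat\sigma^2$ therefore differ from $\psi(L_i,Z_i)$ by $o_P(1)$ in empirical $L^2$ norm. The law of large numbers completes the proof. ∎

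## Appendix B. Proof of finite-sample concentration results

Let $G(a)=\mathbb E[L\mathbf 1\{V\le a\}]$, and let $F_N$ be the empirical distribution function of the $V_i$. The function $\hat G_k$ is $B$-Lipschitz, and $\hat G_k(F_N(a))=P_N[L\mathbf 1\{V\le a\}]$. Hence
$$\sup_a|\hat G_k(a)-G(a)|\le B\sup_a|F_N(a)-a|+\sup_a\big|P_N[L\mathbf 1\{V\le a\}]-G(a)\big|.$$
Each term on the right has mean at most $4B/\sqrt N$, by symmetrization and Doob's $L^2$ inequality applied to the sample sorted by $V$. Changing one observation changes their sum by at most $2B/N$.

Note that $T(h)=\alpha^{-1}\int\phi(x)G(\alpha+hx)\,dx$. McDiarmid's inequality thus gives an event of probability at least $1-\delta$ on which
$$\alpha^{-1}|\hat G_k(\alpha)-G(\alpha)|\le s_N,\qquad\sup_h|\hat W_k(h)-T(h)|\le s_N,$$
where $s_N=C\sqrt{\log(2/\delta)/N}$. We work on this event, which does not depend on $p$.

### B.1 Proof of Proposition 1

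We have $\alpha W_\alpha-G(\alpha)=\mathbb E[(q(V)-q(U))\mathbf 1\{V\le\alpha\}]$. By (7), this is at most $2\varepsilon_1$ in absolute value, which proves the first claim.

For the second, let $h$ solve $h^{1+1/p}=\varepsilon_p$. The claim is immediate if $h=0$ or $h>\bar h$. Otherwise write
$$\alpha W_\alpha-G(\alpha)=\mathbb E\big[(q(U)-\eta)(\mathbf 1\{U\le\alpha\}-\mathbf 1\{V\le\alpha\})\big].$$
When the indicators differ, $\mathcal E$ occurs and $|q(U)-\eta|\le D$. By Hölder's inequality and Lemma 2, the absolute value is at most
$$2\varepsilon_p(Mh)^{1-1/p}\le2Mh^2=2M\varepsilon_p^{\kappa(1,p)}.\qquad∎$$

### B.2 Proof of Theorem 2

Fix $p$ and let
$$h_*=\max\big\{\varepsilon_p^{1/\gamma},\ (s_N/C_0)^{1/(\beta+1)},\ 2\bar h/N\big\}.$$
If $h_*>\bar h$, the error is at most $B\le B(h_*/\bar h)^{\beta+1}$.

Otherwise some grid point $h=2^{-j}\bar h$ lies in $[h_*,2h_*)$. For every grid point $h'\ge h$, Lemma 3 gives
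$$|\hat W_k(h')-W_\alpha|\le s_N+C_0(h')^{\beta+1}\le2C_0(h')^{\beta+1}.$$
So $W_\alpha\in[0,B]\cap\mathcal I_0\cap\dots\cap\mathcal I_j$, and consequently $\tilde W_k\in\mathcal I_j$. The error is at most $4C_0(2h_*)^{\beta+1}$.

In both cases the error is at most $Ch_*^{\beta+1}\le C(\varepsilon_p^\kappa+s_N)$. Take the infimum over $p$. ∎

### B.3 Proof of Corollary 1

For a fixed $[0,B]$-valued $f$, put $Q_f=(L-f)^2-(L-\mu)^2$. Then
$$|Q_f|\le B^2,\qquad\mathbb EQ_f=\|f-\mu\|_2^2,\qquad\mathbb EQ_f^2\le4B^2\|f-\mu\|_2^2.$$
Let $t=\log(2/\delta)/N$. We may assume $t\le1$, since the error is at most $B$. By Bernstein's inequality, with probability at least $1-\delta$,
$$\big|P_NQ_f-\|f-\mu\|_2^2\big|\le\tfrac12\|f-\mu\|_2^2+CB^2t.$$
Apply this to $\hat\mu_k$, which is independent of the fold, and to $\bar\mu$. With probability at least $1-2\delta$,
$$\varepsilon_2^2\le2[\Delta_k(\hat\mu_k)-\Delta_k(\bar\mu)]+3\|\bar\mu-\mu\|_2^2+CB^2t.\tag{12}$$
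Part (a) follows from Theorem 2, because $\kappa(\beta,2)=2\rho$ and $t^\rho\le\sqrt t$.

For (b), apply the same Bernstein bound on the training sample, which has at least $N$ points, with a union bound over $\mathcal H$. The least squares fit has nonpositive training average of $Q_f$. Hence $\varepsilon_2^2\le CB^2\log(2|\mathcal H|/\delta)/N$ with probability at least $1-\delta$, and Theorem 2 applies. ∎

## Appendix C. Proof of Theorem 3

We use the standard testing bound [16, Chapter 2]. Suppose $P_1,\dots,P_l$ share a value of $W_\alpha$ at distance $2r$ from its value under $P_0$, and
$$\chi^2\Big(\frac1l\sum_{j=1}^lP_j^n\,\Big\|\,P_0^n\Big)\le1.$$
Then the total variation distance is at most $1/2$, so $r$ is unavoidable over $\{P_0,\dots,P_l\}$. Since a maximum is at least half a sum, we may treat the two terms in (a) and (b) separately.

Unless stated otherwise, the coordinates of $Z$ are independent, $Z^0$ is uniform on $[1/4,3/4]$, and the others are uniform on $[0,1]$. Let $F_0$ be the distribution function of $Z^0$. Put $q_0(u)=3/4-u/2$ and $\eta=q_0(\alpha)$. Note that $q_0$ satisfies Assumption 1 with $\pi(x)=\eta-x/2$.

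### C.1 The sampling term

Let $L\mid Z\sim\mathrm{Bernoulli}(Z^0)$. For the alternative, multiply the density of $Z^0$ by $1+n^{-1/2}$ on $(3/4-\alpha/8,\,3/4]$ and by $1-n^{-1/2}$ on $(3/4-\alpha/4,\,3/4-\alpha/8]$.

The function $q$ is unchanged on $[\alpha/2,1)$, so both laws lie in $\mathcal P_\beta$. Both have $\mu(z)=z^0$. Their values of $W_\alpha$ differ by $\alpha/(32\sqrt n)$, and the divergence is $(1+\alpha/(2n))^n-1<1$.

### C.2 Hiding variation in the conditional risk

**Lemma 4.** *Let $f(x,y)$ take values in $[1/4,3/4]$, and let $\bar f(x)=\int_0^1f(x,y)\,dy$. Let $L\mid Z$ be Bernoulli with mean $\bar f(Z^0)$ under $P_0$, and with mean $f_j=f(Z^0,Z^j)$ under $P_j$. Then*
$$\chi^2\Big(\frac1l\sum_{j=1}^lP_j^n\,\Big\|\,P_0^n\Big)\le\frac1l\exp\Big(\frac{16}3\,n\,\|f_1-\bar f\|_2^2\Big).$$

*Proof.* The likelihood ratios $\Lambda_j=dP_j/dP_0$ satisfy
$$\mathbb E_0[\Lambda_j\Lambda_{j'}]=1+\mathbb E\,\frac{(f_j-\bar f)(f_{j'}-\bar f)}{\bar f(1-\bar f)}.$$
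For $j\ne j'$ this equals $1$, by conditional independence given $Z^0$. For $j=j'$ it is at most $1+\frac{16}3\|f_1-\bar f\|_2^2$. The divergence equals $l^{-2}\sum_{j,j'}(\mathbb E_0[\Lambda_j\Lambda_{j'}])^n-1$, which gives the bound. ∎

### C.3 Proof of parts (a) and (b)

Fix a smooth function $b:\mathbb R\to[0,1]$ that equals $1$ on $[-2,2]$ and vanishes outside $[-3,3]$. Put $c_0=1/(2\|b'\|_\infty)\le1/2$. For $0<h\le h_0/4$, let $b_h(x)=b((x-\eta)/h)$ and
$$(d,\vartheta)=\begin{cases}(h,\ c_0h^{\beta-1}),&p<2,\\(h^{(\beta+1)/2},\ c_0),&p\ge2.\end{cases}$$
In both cases $d\le h$, $\vartheta\le1/2$ and $\vartheta d^2=c_0h^{\beta+1}$.

Define $f(x,Z^j)$ to equal $x+d$ or $x-d$, each with probability $\vartheta b_h(x)/2$, and $x$ otherwise. Then $\bar f(x)=x$. Since $4h\le h_0$, the values of $f$ stay in $[1/4,3/4]$. Let $P_0,P_1,\dots$ be as in Lemma 4.

*Membership in $\mathcal P_\beta$.* Counting the mass that crosses $t$ in each direction shows that the distribution function $F_1$ of $f_j$ satisfies
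$$F_1(t)-F_0(t)=\vartheta\int_0^d\big(b_h(t+y)-b_h(t-y)\big)\,dy.$$
This vanishes for $|t-\eta|\le h$. Everywhere, it is at most $\vartheta d^2\|b'\|_\infty/h=h^\beta/2$ in absolute value.

Both laws are supported in $[1/4,3/4]$, where $F_0$ has slope $2$. The corresponding function $q_1$ therefore equals $q_0$ on $(\alpha-2h,\alpha+2h)$, and $|q_1-q_0|\le h^\beta/4$ everywhere. Thus, for $|x|\le h_0$,
$$|q_1(\alpha+x)-(\eta-x/2)|\le|x|^\beta/4\le|x|/4.$$
Both inequalities of Assumption 1 follow with $H=4$.

*Separation.* The two laws have the same quantile $\eta$. By Lemma 1,
$$\begin{aligned}\alpha\big(W_\alpha(P_j)-W_\alpha(P_0)\big)&=\vartheta\int b_h(x)\big[(x+d-\eta)_++(x-d-\eta)_+-2(x-\eta)_+\big]dx\\&=\vartheta\int(d-|x-\eta|)_+\,dx=\vartheta d^2=c_0h^{\beta+1}.\end{aligned}$$

*First-stage error.* A jump has size $d$ and probability at most $12\vartheta h$. Therefore
$$\|f_j-\bar f\|_p\le d(12\vartheta h)^{1/p}\le12h^\gamma,\qquad\|f_j-\bar f\|_2^2\le6h^{\beta+2}.$$

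For (a), take $h=\min\{h_0/4,(\varepsilon/12)^{1/\gamma}\}$, and take $l$ so large that the bound in Lemma 4 is at most $1$. Every $P_j$ has $\|\hat\mu-\mu\|_p\le\varepsilon$, and the separation is at least $c\,\varepsilon^\kappa$.

For (b), take $l=m-1$, $\mathcal H=\{z^0,f_1,\dots,f_l\}$ and
$$h=\min\Big\{\frac{h_0}4,\Big(\frac{\log l}{32n}\Big)^{1/(\beta+2)}\Big\}.$$
The bound in Lemma 4 is again at most $1$. Since $\log l\ge\frac12\log m$ and $\log m\le n$, the separation is at least $c(n^{-1}\log m)^\rho$.

The two laws of Section C.1 belong to the sets in both (a) and (b), which supplies the term $n^{-1/2}$. ∎

### C.4 Proof of part (c)

Let $0<h\le h_0/4$. For $|x-\eta|\le h$, let $f(x,Z^j)$ equal $2\eta-x$ with probability $1/4$ and $x$ otherwise. Elsewhere let $f(x,Z^j)=x$. Each $f_j$ is uniform on $[1/4,3/4]$, so $P_j\in\mathcal P_\beta$ for $j\ge1$.

Take $\hat\mu(z)=\bar f(z^0)$, which is the conditional risk under $P_0$. Inside the window, $\bar f(x)=(x+\eta)/2$. Under $P_0$, therefore, $q(\alpha+x)$ equals $\eta-x/4$ for $|x|<2h$ and $\eta-x/2$ for $|x|>2h$. Hence $P_0\in\mathcal P_1$, and
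$$W_\alpha(P_j)-W_\alpha(P_0)=\frac1\alpha\int_0^{2h}\frac x4\,dx=\frac{h^2}{2\alpha},\qquad\|f_j-\bar f\|_p\le\frac{3h}2(4h)^{1/p}\le6h^{1+1/p}.$$
Choose $h=\min\{h_0/4,(\varepsilon/6)^{1/(1+1/p)}\}$ and take $l$ large in Lemma 4. The separation is at least $c\,\varepsilon^{\kappa(1,p)}$. ∎
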